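# The Finite Lift-and-Project Scheme DIGS-B* Can Take Doubly Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** Ghaddar, Vera, and Anjos proved that their inequality generation scheme DIGS-B* terminates on every binary polynomial program. In degree one, this scheme is the finitely convergent cutting plane algorithm of Balas, Ceria, and Cornuéjols with the $\ell_1$ normalization. We show that termination can take doubly exponentially many iterations. For each fixed degree, we construct feasible binary programs with $n$ ordered variables and polynomial encoding length on which the scheme performs $2^{2^{\Omega(n)}}$ iterations while closing an exponentially small fraction of the gap. This holds for every run in which the master problem returns vertices, however ties are broken. In degree two and higher, we assume that generated inequalities receive constant multipliers. In the same setting we prove an upper bound of $2^{2^{O(n\log n)}}$ iterations for programs with polynomially many constraints.

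**Keywords** Binary polynomial programming · Lift-and-project · Inequality generation · Iteration complexity

## 1 Introduction

A binary polynomial program (BPP) asks for the minimum of a polynomial over the points of $\{-1,1\}^n$ that satisfy given polynomial inequalities. It can be solved by inspecting $2^n$ points. Inequality generation methods try to do better by tightening a convex relaxation one inequality at a time.

For linear problems, Balas, Ceria, and Cornuéjols [1] obtained a finite method of this kind, building on the cutting-plane game of Jeroslow [7]. Their algorithm separates on the fractional variable of largest index, and ignores the cuts of higher index when doing so. Ghaddar, Vera, and Anjos [6] extended it to polynomial inequalities of any fixed degree, under the name DIGS-B*, and proved finite termination [6, Theorem 3]. That theorem gives no estimate of the number of iterations.

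The lower bounds known to us are at most singly exponential. Rank bounds, such as those of Cook and Dash [4], are linear in $n$. Dash [5] proved exponential bounds that hold for every sequence of lift-and-project cuts. Bounds of that kind cannot exceed $2^{n+1}$, because this many well-chosen cuts always suffice (see Basu, Conforti, Di Summa, and Jiang [2] and Section 3.5). One might therefore hope to strengthen finite termination to a singly exponential bound.

In this paper we show that this is impossible. We construct instances of polynomial size on which DIGS-B* takes $2^{2^{\Omega(n)}}$ iterations. The result uses the index rule and the $\ell_1$ normalization of [6], and the variable order of the instance. It assumes vertex solutions of the master problem and, above degree one, constant multipliers on generated inequalities. The key idea is to let the inequalities generated for some variables serve as a lookup table for later ones. Tables with $2^H$ entries force the scheme to generate a table with $2^{2H}$ entries, and each such squaring costs only a constant number of new variables.

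The construction borrows four classical devices: the subgradient cuts of Benders [3], the duality between deepest cuts and nearest points, repeated squaring, and the idea of making an algorithm count in binary, which goes back to Klee and Minty [8].

The rest of this section describes the scheme and proves the upper bound (Proposition 1). Section 2 introduces an auxiliary procedure, called a cascade, and shows that DIGS-B* can be forced to execute it (Theorem 1). Section 3 constructs a long cascade and derives the lower bound (Theorem 2).

### 1.1 DIGS-B* for Binary Polynomial Programs

Fix a degree $r\ge1$, denoted $r_0$ in [6]. Constants in asymptotic notation may depend on $r$. Consider a feasible problem of degree at most $r$,

$$\textbf{(BPP)}\qquad \min\{f(x): g(x)\ge0\ \ \forall g\in G,\ \ x\in\{-1,1\}^n\}.$$

Polynomials are reduced modulo $x_i^2=1$. A moment vector $Y$ has an entry $Y_I$ for each set $I$ of between $1$ and $r$ variables. We write $x_j$ for $Y_{\{j\}}$, and set

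$$p(Y)=p_\emptyset+\sum_{I\ne\emptyset}p_IY_I,\qquad \|p\|_1=\sum_{I\neq\emptyset}|p_I|.$$

The initial polytope $K^0$ is defined by $p(Y)\ge0$ for all products $p$ of a member of $G\cup\{1\}$ with factors $1\pm x_i$, of total degree at most $r$. Following Sherali and Adams [9], we call the inequalities involving no member of $G$ the *bound-factor inequalities*. They imply

$$|Y_I|\le1,\qquad |Y_{I\setminus\{j\}}\mp Y_I|\le 1\mp x_j\quad(j\in I),\tag{1}$$

where $Y_\emptyset=1$. Each generated inequality, or *cut*, has an index. At any time, $K^j$ denotes $K^0$ intersected with the cuts of index at most $j$, and

$$P_j=\operatorname{conv}\big(K^j\cap\{x_j=\pm1\}\big).$$

**Algorithm 1** DIGS-B*

1. Find a vertex $Y$ of $K^n$ minimizing $f(Y)$.
2. If $Y\in P_j$ for all $j$, stop. Otherwise let $j$ be the largest index with $Y\notin P_j$.
3. Find an optimal extreme solution of $\min\{p(Y): p\ge0\text{ on }P_j,\ \|p\|_1\le1\}$.
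4. Add $p\ge0$ as a cut of index $j$ and return to step 1.

This is the dual form of [6, Algorithm 5]. There, the subproblem ranges over the polynomials $p=\frac{1+x_j}2p^++\frac{1-x_j}2p^-$ of degree at most $r$ with $p^\pm\ge0$ on $K^j$. By (1), such a $p$ is non-negative on $P_j$. Conversely, if $p\ge0$ on $P_j$, one may take $p^\pm=p+\lambda(1\mp x_j)$ with $\lambda$ large.

Algorithm 1 makes two conventions explicit. First, $Y$ is a vertex, as in [1]. Second, cuts are not multiplied by further bound factors. The latter is automatic for $r=1$, and it is the case treated by the termination proof in [6].

**Lemma 1** *At every iteration the following hold.*

1. *$K^j$ and $K^{j-1}$ have the same points with $x_j=\pm1$.*
2. *If $Y$ has a fractional variable, that is, one in $(-1,1)$, then step 2 selects the fractional variable of largest index.*

*Proof* Part 1 follows by induction on the iterations, since a cut of index $j$ removes no point of $K^j$ with $x_j=\pm1$.

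For part 2, let $j$ be the largest fractional index. Clearly $Y\in P_i$ for $i>j$. By part 1, fixing $x_{j+1},\dots,x_n$ at their values in $Y$ defines the same face of $K^j$ and of $K^n$. Thus $Y$ is a vertex of $K^j$ with $x_j\ne\pm1$, and so $Y\notin P_j$. □

### 1.2 An Upper Bound

Counting extreme points turns the termination argument of [1,6] into an estimate.

**Proposition 1** *If $K^0$ is given by $m$ inequalities, Algorithm 1 stops within $m^{n^{O(n)}}$ iterations.*

*Proof* Let $D=O(n^r)$ be the number of entries of $Y$, so that $D\le m$. Let $m_j$ be $m$ plus the total number of cuts of index at most $j$ in the run.

By Lemma 1, $P_j$ depends only on $K^{j-1}$, which takes at most $m_{j-1}$ values. Fix one of them. By Farkas' lemma, the feasible set in step 3 is a linear image of a polyhedron in standard form with $O(m_{j-1})$ variables and $2D+3$ equations. It therefore has at most $m_{j-1}^{O(D)}$ extreme points. No cut is generated twice, so $m_j\le m_{j-1}^{O(D)}$. Iterate from $m_0=m$. □

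## 2 Cascades and Their Simulation by DIGS-B*

In this section we describe a procedure that is easier to program than Algorithm 1, and then encode it as a BPP.

### 2.1 Cascades

Set $k=20$. A *cascade* has stages $1,\dots,J$. Stage $j$ maintains a list $L_j\subset[0,2]^k$, initially empty, which defines the convex nondecreasing function

$$M_j(w)=\max_{g\in L_j}\langle g,w\rangle .$$

Each stage also has a formula and a program.

The *formula* $F_j(w)$ is built from affine functions of $w\in\mathbb R^k$ by sums, positive multiples, maxima of two terms, and *calls* $M_i(E_1,\dots,E_k)$. Here $i<j$, the $E_l$ are subformulas, and no stage is called twice. The length of a formula, including its rational coefficients, is bounded by an absolute constant.

A formula is *regular* at $w$ if every maximum in its evaluation, including the maximum in each call, is attained only once. The losing branch of a two-term maximum is exempt from this requirement. A formula that is regular at $w$ is affine near $w$.

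The *programs* share a pool of binary variables and of continuous variables in $[-10,10]$. The pool includes $w\in\mathbb R^k$, $\eta$, and $z\in[0,1]$. Program $j$ minimizes $z$ subject to:

- linear inequalities in the pool variables;
- *tests* $M_i(u)\le u'$, where $i<j$ and $u,u'$ consist of pool variables, no stage being tested twice or both tested and called;
- the conditions $F_j(w)\le0$ and $\langle g,w\rangle\le-\eta$ for all $g\in L_j$.

**Algorithm 2** Running a cascade

For $j=1,\dots,J$, repeat the following *step* while program $j$ is feasible: take an optimal solution and append $g=\nabla F_j(w)$ to $L_j$.

We call the cascade *sound* if the following hold for every choice of optimal solutions.

- Feasible solutions of the current program satisfy $0<\eta\le1$.
- In each step, $F_j(w)=0$, the formula $F_j$ is regular at $w$, and $F_j=\langle g,\cdot\rangle$ near $w$ with $g\in[0,2]^k$.
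- Each stage makes at least one step and only finitely many.

### 2.2 The Binary Program of a Cascade

Fix a sound cascade. We first give each formula an extra argument $o$, which will be used to switch off the stages that have not started.

With each listed vector $g$ we associate a number $\gamma\ge0$, by induction on the stage. For $i<j$, let $\tilde M_i(o,w)=\max(\gamma o+\langle g,w\rangle)$, the maximum being over the list. Obtain $\tilde F_j(o,w)$ from $F_j$ by replacing every call $M_i(E_1,\dots,E_k)$ with $\tilde M_i(o,E_1+o,\dots,E_k+o)$ and adding $o$ to the result.

The function $\tilde F_j$ is convex, is nondecreasing in $o$, and equals $F_j$ at $o=0$. In a step, regularity shows that it equals $\gamma o+\langle g,\cdot\rangle$ near $(0,w)$, and this defines $\gamma$. By the chain rule, $\gamma\le C(1+\gamma')$, where $C$ is an absolute constant and $\gamma'$ bounds the numbers of earlier stages. Hence all of them are at most some integer $B=2^{O(J)}$, $B\geq2$, that does not depend on the run.

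**Variables.** In order of increasing index, the BPP has:

- *carriers*, divided into disjoint groups of $r$;
- *stage variables* $\xi_1,\dots,\xi_J$;
- *selectors*, namely $s_1,\dots,s_J$ and the binary variables of the pool.

The moment of a full group of carriers is called a *coordinate*. Each continuous pool variable is an affine function of its own coordinate, mapping $[-1,1]$ onto its range. Stage $j$ has coordinates $y_{j,l}^\pm$ for $0\le l\le k$. For a sufficiently large absolute integer constant $R$, put $\Lambda=2(k+1)RB$ and

$$o_j=R(y^+_{j,0}-y^-_{j,0}),\qquad w_{j,l}=R(y^+_{j,l}-y^-_{j,l})\ \ (l\geq1),\qquad \zeta_j=RB\sum_{l=0}^k(y^+_{j,l}+y^-_{j,l}).$$

Every triple $(o_j,w_j,\zeta_j)$ with entries in $[-R,R]$ is represented by the coordinates $\zeta_j/\Lambda\pm o_j/(2R)$ and $\zeta_j/\Lambda\pm w_{j,l}/(2R)$.

A listed vector $g$ of stage $j$ will correspond to the cut

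$$p_g=\frac{\zeta_j-\gamma o_j-\langle g,w_j\rangle}{\Lambda}\ge0.\tag{2}$$

As a form in the coordinates, $p_g$ has non-negative coefficients that sum to one.

**Links.** For a subformula $E$ of $F_j$, obtain $\hat E$ by replacing $w$ with $w_j$, and each outermost call, say to stage $i$, with $\zeta_i$. The *links* of stage $j$ are

$$\zeta_j\ge\hat F_j+o_j,\qquad\text{and}\qquad o_i\ge o_j,\quad w_{i,l}\ge\hat E_l+o_j\ \ (1\le l\le k)$$

for every call $M_i(E_1,\dots,E_k)$ in $F_j$. Expanding the maxima gives $O(1)$ linear inequalities. All $\gamma$ and $g$ are non-negative, so induction along the formula shows that

$$\text{the links of stage }j\text{ and the cuts (2) of earlier stages imply }\ \zeta_j\ge\tilde F_j(o_j,w_j).\tag{3}$$

**Modes.** *Mode $j$* is the following linear system, in which equations count as pairs of inequalities.

- (a) $\xi_i=0$ for $i<j$, $\ \xi_j=1-\eta/(4\Lambda)$, and $\xi_i=1$ for $i>j$.
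- (b) $(o_j,w_j,\zeta_j)=(0,w,-\eta)$, and $|y^\pm_{j,l}|\le\frac12$ for all $l$.
- (c) The links of all stages $i\ge j$, with the symbol $\zeta_j$ replaced by $0$.
- (d) The linear inequalities of program $j$, and $(o_i,w_i,\zeta_i)=(0,u,u')$ for each of its tests $M_i(u)\le u'$.
- (e) $Y_I=0$ for every $I$ that contains a carrier and is not a group.

Choose an integer $\Omega\ge4\Lambda$ that is at least four times the sum of the absolute coefficients, constant included, of any link or mode inequality. Let $W>2J+1$. The program is

$$\begin{aligned}\textbf{(BPP-C)}\quad\min\ \ & z+\textstyle\sum_{j}(2j-W)\frac{1+s_j}{2}\\ \text{s.t. }\ &\ell+\Omega(1\pm\xi_j)\ge0&&\text{for each link }\ell\ge0\text{ of stage }j,\\ &\ell+\Omega(1-s_j)\ge0&&\text{for each inequality }\ell\ge0\text{ of mode }j,\\ &\textstyle\sum_j(1+s_j)\le2.\end{aligned}$$

The links of stage $j$ are enforced when $\xi_j=\pm1$ and vacuous when $\xi_j=0$. Mode $j$ is enforced when $s_j=1$ and vacuous when $s_j=-1$.

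Finally, we introduce one more coordinate $y_*$, add $y_*-1$ to every constraint written in the form $g\geq0$, and impose $y_*-1\ge0$. This fixes $y_*=1$ and gives every constraint degree exactly $r$. Thus $K^0$ is defined by the constraints above and the bound-factor inequalities, with no other products.

*Remark 1* Any values in $[-1,1]$ for the coordinates, stage variables, and selectors extend to a vector $Y$ satisfying (e) and the bound-factor inequalities. For sets $I$ without carriers, let $Y_I$ be the product of the given values. We specify points in this way below.

### 2.3 Simulation

Say that Algorithm 1 *agrees* with a partial run of the cascade if it has generated no cuts on carriers, and its cuts on each $\xi_i$ are exactly the inequalities (2) for $g\in L_i$. Cuts on selectors are unrestricted.

In the next two lemmas we assume agreement, and $j$ is the current stage. Thus the earlier programs are infeasible, program $j$ is feasible, and the later lists are empty.

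**Lemma 2** *If the optimal vertex $Y$ has no fractional selector, then $s_j=1$ and the pool variables of $Y$ solve program $j$.*

*Proof* By Lemma 1, cuts on selectors remove no point whose selectors are all integral, so we may ignore them.

Consider such a point with $s_i=1$ for some $i\le j$. Conditions (b), (c), and (3) give $F_i(w)\le0$. Conditions (b), (d), and the cuts (2) give the other constraints of program $i$. Hence $i=j$ and the pool variables are feasible for program $j$.

Conversely, take a feasible solution of program $j$. Set $s_j=1$ and all other $s_i=-1$, and follow (a), (b), and (d). For the remaining stages, choose $(o_i,w_i,\zeta_i)$ as follows.

- If $F_j$ calls stage $i$, use $o_i=0$ together with the arguments and the value of that call in $F_j(w)$.
- If $i<j$ is neither called nor tested, use $(0,0,0)$.
- If $i>j$, use $(-R,0,0)$.

All cuts (2) hold. All $w_i$ and $\zeta_i$ are bounded independently of $R$, so for large $R$ the links of later stages hold, with either $\zeta_j=-\eta$ or $\zeta_j=0$. The links of stage $j$ hold with $\zeta_j=0$. With $\zeta_j=-\eta$ they fail by at most $\eta\le\Omega(1\pm\xi_j)$. The point is therefore feasible.

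Its objective value is $z+2j-W\le2j+1-W$. This is smaller than the value of any point in a later mode or with all $s_i=-1$, and the lemma follows. □

**Lemma 3** *Let $Y$ be as in Lemma 2 and let $g=\nabla F_j(w)$. Then Algorithm 1 selects $\xi_j$, and $p_g$ is the unique optimal solution in step 3.*

*Proof* By (a) and Lemma 1, the algorithm selects $\xi_j$. Let $P$ be the corresponding convex hull in step 3, and put $\delta=\eta/\Lambda$. By (3) and the convexity of $\tilde F_j$, we have $p_g\ge0$ on $P$. Also $\|p_g\|_1=1$ and $p_g(Y)=-\delta$.

We construct a point $Y'\in P$ at $\ell_\infty$ distance $\delta$ from $Y$. To define its moments, substitute $\xi_j=1$ and $s_j=1-\delta/4$ in each monomial and evaluate the result at $Y$. Then increase every coordinate $y_{j,l}^\pm$ by $\delta$.

The substitution preserves (e) and the bound-factor inequalities, and by (1) it changes each moment by at most $\delta/2$. The increase preserves them too, by (b) and (e). It leaves $o_j$ and $w_j$ unchanged and raises $\zeta_j$ to $0$.

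By (c), $Y'$ satisfies the links of all stages $i\ge j$. The earlier links are vacuous and the cuts of earlier stages are unaffected. Each inequality of mode $j$ fails by at most $\Omega\delta/4$, which the new value of $s_j$ permits. The other modes remain vacuous, and $\sum_i(1+s_i)$ has decreased. Since $\xi_j=1$ at $Y'$, Lemma 1 gives $Y'\in P$.

For every feasible $p$ in step 3 we now have $p(Y)\ge p(Y')-\delta\|p\|_1\ge-\delta$. Thus $p_g$ is optimal. Only the coordinates of stage $j$ moved by more than $\delta/2$. Hence any optimal $p$ depends only on these coordinates and satisfies $p(Y')=0$ and $\|p\|_1=1$.

Take any values of these coordinates that are close to those of $Y'$ and satisfy $p_g\ge0$. By regularity, $\zeta_j\ge\tilde F_j(o_j,w_j)$. They extend to a point of $P$: set $\xi_j=1$, all other $\xi_i=0$, and all $s_i=-1$, give the called stages their arguments and values in $\tilde F_j(o_j,w_j)$, and set the other stages to zero.

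So $p$ vanishes at $Y'$ and is non-negative on the half-space $p_g\ge0$ near $Y'$. It is therefore a non-negative multiple of $p_g$, and the normalization gives $p=p_g$. □

**Theorem 1** *For a sound cascade, every run of Algorithm 1 on (BPP-C) contains a complete run of the cascade as a subsequence of its iterations. Up to the last of these iterations, the master bound lies in $[-W,\,2J+1-W]$. The optimal value of (BPP-C) is $0$.*

*Proof* Condition (b) cannot hold when the carriers are binary. Hence binary solutions have all $s_i=-1$ and objective value $z\ge0$. To attain $0$, take $z=0$, $y_*=1$, $y^\pm_{j,0}=\mp1$, and $y^\pm_{j,l}=(-1)^l$ for $l\ge1$. Then $(o_j,w_j,\zeta_j)=(-2R,0,0)$ for all $j$, and all links hold.

Agreement holds initially. Suppose that it holds and the cascade has not finished. If $Y$ has a fractional selector, Lemma 1 shows that a cut on a selector is added, which preserves agreement. Otherwise, by Lemmas 2 and 3, the iteration performs one step of the cascade. In neither case does the algorithm stop. Since the run is finite by Proposition 1, the cascade is completed.

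The objective is at least $-W$ on $K^0$. The master bound is nondecreasing, and it is at most $2J+1-W$ at the last step of the cascade. □

## 3 A Cascade with Doubly Exponentially Many Steps

Fix $t\ge1$. We construct a sound cascade with $O(t)$ stages and $O(t)$ pool variables that makes at least $2^{2^t}$ steps. It uses the numbers

$$\Gamma=2^{2^{t+2}},\qquad \Delta=\Gamma^{2^{t+2}}.$$

These are too long to appear in the input, so the cascade first computes the small constants that it needs.

### 3.1 Small Constants

Let $\lambda_i=2^{-2^i}$ for $0\le i\le3t+4$. For each $i$ we use a sufficiently large constant number of stages, whose final list is the single vector $(\lambda_i,0,\dots,0)$.

For $i=0$ the formula is $w_1/2$. For $i>0$ it is $M(M'(w_1,0,\dots,0),0,\dots,0)$, where $M$ and $M'$ belong to two stages for $\lambda_{i-1}$. The program fixes $w=0$, $\eta=1$, and $z=0$. One regular step produces the required vector and makes the program infeasible.

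Later formulas can multiply by $\lambda_i$ with one call. Later programs can impose $y'=\lambda_iy$ with two tests, one for $\lambda_iy\le y'$ and one for $\lambda_i(-y)\le-y'$.

**Lemma 4** *Let $0\le e<2^{3t+5}$ be an integer encoded by binary pool variables. A program can impose $y'=2^{-e}y$ using $O(t)$ variables, $O(t)$ linear inequalities with bounded integer coefficients, and two tests for each $\lambda_i$.*

*Proof* Put $y_0=y$ and compute $\lambda_iy_i$ by two tests. Impose $y_{i+1}=\lambda_iy_i$ if digit $i$ of $e$ is one, and $y_{i+1}=y_i$ otherwise. All variables lie in $[-10,10]$, so these alternatives are expressed by linear inequalities with bounded coefficients. Set $y'=y_{3t+5}$. □

### 3.2 Tables

Let $H\le2^t$ be a power of two. For $0\le b<2^H$ with binary digits $b_i$, define

$$\pi_H(b)=\Big(2^{-H}b,\ \ (2^{-H}b)^2,\ \ \sum_ib_i\Gamma^{i-H+1},\ \ U(b)\Big)\in[0,2]^4,\qquad U(b)=\sum_ib_i\Delta^{-i}.$$

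A *table of order $H$* is a formula for

$$S_H(v)=\max_{0\le b<2^H}\langle\pi_H(b),v\rangle$$

that is regular wherever the maximizing $b$ is unique. For instance, $\max\{0,\frac12v_1+\frac14v_2+v_3+v_4\}$ is a table of order $1$.

Suppose that tables of order $H<2^t$ are available. Our aim is a table of order $N=2H$. Put $\mu=2^{-H}$. For $0\le b<2^N$ write $b=2^Hb'+b''$ with $0\le b',b''<2^H$, and set $a_b'=\mu b'$ and $a_b''=\mu b''$.

We regard $u\in\mathbb R^{10}$ as a triple $(\alpha,\beta,v)$. Here $v\in\mathbb R^4$, and $\alpha(a)=\alpha_0+\alpha_1a+\alpha_2a^2$ and $\beta$ are quadratic polynomials. Define

$$\ell_b(u)=\alpha(a_b')+(1+a_b')\beta(a_b'')+\langle\pi_N(b),v\rangle .$$

We identify $\ell_b$ with its coefficient vector, which lies in $[0,2]^{10}$. Define also the formulas

$$\begin{aligned}\Psi(u)&=\beta_0+S_H(\beta_1+2\mu v_2,\ \beta_2,\ 0,\ 0),\\ \Phi(u)&=\alpha_0+S_H(\alpha_1+v_1+\Psi(u),\ \alpha_2+v_2,\ v_3,\ \Delta^{-H}v_4)\\&\quad+\beta_0+S_H(\beta_1+\mu v_1,\ \beta_2+\mu^2v_2,\ \Gamma^{-H}v_3,\ v_4).\end{aligned}$$

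The factors $\mu,\mu^2,\Gamma^{-H},\Delta^{-H}$ are among the $\lambda_i$ and are supplied by calls.

**Lemma 5**

1. *If $\alpha(a)=-(a-a_b')^2$, $\beta(a)=-(a-a''_b)^2$, and $v=0$, then $\Phi(u)=0$, $\Phi$ is regular at $u$, and $\Phi=\ell_b$ near $u$.*
2. *$\Phi(u)-\alpha_0$ does not depend on $\alpha_0$, and $|\Phi(u)|\le22\|u\|_\infty$.*

*Proof* In part 1, the table in $\Psi$ has the unique maximizer $b''$, and $\Psi(u)=0$. The other two tables then have the unique maximizers $b'$ and $b''$, respectively.

With these maximizers fixed, the terms in $\alpha$ and $\beta$ sum to $\alpha(a'_b)+(1+a'_b)\beta(a''_b)$. The coefficients of $v_1$ and $v_2$ are $a_b'+\mu a_b''=2^{-N}b$ and its square. Those of $v_3$ and $v_4$ are $\pi_H(b')_3+\Gamma^{-H}\pi_H(b'')_3$ and $\Delta^{-H}U(b')+U(b'')$. These four numbers form $\pi_N(b)$.

Part 2 follows from $|S_H(v)|\le|v_1|+|v_2|+2|v_3|+2|v_4|$. □

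The function $\Phi$ has other linear pieces, in which the two tables that should return $b''$ disagree. We must make the cascade visit the pieces $\ell_b$ and none of the others.

Call $q(a)=a^2-2\tau a+\omega$ *admissible* if

$$\tau,\omega\in[0,1],\qquad S_H(2\tau-\mu,-1,0,0)\le\omega-\mu\tau.\tag{4}$$

For a pair $q=(q',q'')$ of admissible polynomials, put

$$d_b(q)=q'(a_b')+(1+a_b')q''(a_b''),\qquad q_b=\big((a-a_b')^2,\ (a-a_b'')^2\big).$$

**Lemma 6** *Admissible polynomials are non-negative on the grid $\{0,\mu,\dots,1-\mu\}$. The pair $q_b$ is admissible, and it is the only admissible pair with $d_b(q)=0$. For $b\ne c$ we have $\mu^2\le d_b(q_c)\le3$.*

*Proof* The last inequality in (4) says that $q(a+\mu/2)\ge\mu^2/4$ for every grid point $a$. This also holds at $a=-\mu$, where it reads $\omega+\mu\tau\ge0$. Hence, on the grid,

$$q(a)=\tfrac12\big(q(a-\mu/2)+q(a+\mu/2)\big)-\mu^2/4\ge0.$$

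Equality forces $q(a\pm\mu/2)=\mu^2/4$, so that $q$ is the monic square vanishing at $a$. The remaining claims are immediate. □

### 3.3 The Counting Stage

The stage has the formula $F(w)=\max\{\Phi(w^0),\Phi(w^1)\}$, where $w=(w^0,w^1)\in\mathbb R^{10}\times\mathbb R^{10}$. Its program chooses a *level* $h\in\{0,\dots,N-1\}$, a *side* $\sigma\in\{0,1\}$, an admissible pair $q$, and $z\in[0,1]$. Put

$$\eta=\mu^2,\qquad Z=\Gamma^Nz,\qquad \kappa_h=2\Gamma^{h+1}/\eta,\qquad\varepsilon=\Delta^{-N-1}.$$

The program sets $w^\sigma$ equal to the *wall vector*

$$\alpha(a)=-q'(a-a'_{2^h}),\qquad\beta(a)=-q''(a-a''_{2^h}),\qquad v=0,$$

and $w^{1-\sigma}$ equal to the *floor vector*

$$\alpha=-\eta+\varepsilon(\Gamma^h-Z+\kappa_hq'),\qquad\beta=\varepsilon\kappa_hq'',\qquad v=\varepsilon\big(0,0,(\Gamma-1)\Gamma^{N-1},-\Delta^{h+1/2}\big).$$

It also imposes $\ell_0(w^{1-\sigma})\le-\eta$.

This is a program in the sense of Section 2.1. Two binary variables select the side and whether $h<H$. In each case, the equations above are linear in the variables and in $O(1)$ products $2^{-e}y$. Here $y$ is a variable or $1$, and $e\in[0,2^{3t+5})$ is an integer that depends affinely on $h$. Lemma 4 applies, and the relations between $e$ and $h$ have coefficients of $O(t)$ bits. The tables we use have the form $\max\{0,\cdot\}$, applied to a linear form or to one call (see (9) below). So (4) needs only linear inequalities and at most one test.

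Write $g_{b,\sigma}\in\mathbb R^{20}$ for the vector with $\ell_b$ in block $\sigma$ and zero in the other block. Let

$$\theta(c)=(\Gamma-1)\sum_ic_i\Gamma^i.$$

This function is integer valued and strictly increasing, and $\theta(2^h-1)=\Gamma^h-1$. On side $\sigma$, a listed vector $g_{c,1-\sigma}$ imposes the *floor*

$$Z\ge\theta(c)+\Gamma^h+\kappa_hd_c(q)-\Delta^{h+1/2}U(c).\tag{5}$$

The floor for $c=0$ is always present. A listed vector $g_{c,\sigma}$ imposes the *wall* $\ell_c(w^\sigma)\le-\eta$.

Since $2\le N\le2^t$, we have $\Gamma\ge\max\{256,8/\eta\}$, $\ \kappa_h\le\Gamma^{h+2}/4$, and $\Delta^{1/2}\ge\Gamma^{N+2}$. Consequently

$$3\kappa_h+1\le(\Gamma-1)\Gamma^{h+1},\qquad\theta(c)+\Gamma^h+3\kappa_h\le\Delta^{1/2}.\tag{6}$$

The definition of $U$ gives

$$\Delta^{h+1/2}U(c)\le\tfrac12\ \text{ if }2^{h+1}\mid c,\qquad\Delta^{h+1/2}U(c)\ge\Delta^{1/2}\ \text{ otherwise}.\tag{7}$$

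Apart from the term $-\eta$, the entries of the floor vector are at most $1/\Delta$ in absolute value. By Lemma 5, $\Phi(w^{1-\sigma})\le-\eta+22/\Delta<0$.

For $1\le b<2^N$, write $b=c+2^h$ with $2^{h+1}\mid c$, and define

$$Z_b=\theta(c)+\Gamma^h-\Delta^{h+1/2}U(c).$$

Since $\theta(b-1)=\theta(c)+\Gamma^h-1$, (7) gives

$$\theta(b-1)+\tfrac12\le Z_b\le\theta(b-1)+1,\qquad\text{and so}\qquad 0<Z_1<Z_2<\dots<Z_{2^N-1}<\Gamma^N.\tag{8}$$

*Example 1* Let $N=2$. The first optimum is at level $0$, with $q=q_0$ and $Z=Z_1=1$. It is found once on each side. The two resulting walls push level $0$ above $\Gamma$, so the optimum moves to level $1$, with $Z=Z_2=\Gamma$. The two vectors found there act as floors at level $0$ and move its minimizer to $q_2$, which the old walls do not exclude. Level $0$ is therefore visited again, at $Z=Z_3$.

**Lemma 7** *For $b=1,\dots,2^N-1$ in turn, the stage appends $g_{b,0}$ and $g_{b,1}$, in either order. Its program then becomes infeasible. Every step satisfies the soundness conditions.*

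*Proof* Let $1\le b\le2^N$. Suppose that the list consists of both vectors for each positive index below $b$ and, if $b<2^N$, at most one vector for $b$.

*Lower bounds.* Consider a feasible solution with level $h$ and side $\sigma$. Let $c$ be the largest multiple of $2^{h+1}$ that is at most $b-1$, and put $c^+=c+2^h<2^N$. The floor for $c$ is present, so

$$Z\ge Z_{c^+}+\kappa_hd_c(q).$$

Suppose first that $g_{c^+,\sigma}$ is listed. Adding $2^h$ to $c$ causes no carry, so the corresponding wall gives

$$\eta\le q'(a'_c)+(1+a'_{c^+})q''(a''_c)\le2d_c(q).$$

Hence $\kappa_hd_c(q)\ge\Gamma^{h+1}$. As $Z_{c^+}>\theta(c)$,

$$Z>\theta(c)+\Gamma^{h+1}=\theta(c+2^{h+1}-1)+1\ge\theta(b-1)+1.$$

If $b<2^N$, this gives $Z>Z_b$ by (8). If $b=2^N$, then $g_{c^+,\sigma}$ is always listed, and we get $Z>\Gamma^N$. This contradicts $z\le1$, so the program is then infeasible.

Suppose next that $g_{c^+,\sigma}$ is not listed. Then $c^+\ge b$, and so $Z\ge Z_b$. By (8) and Lemma 6, equality requires $c^+=b$ and $q=q_c$.

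*Attainment.* Let $b<2^N$ and write $b=c+2^h$ with $2^{h+1}\mid c$. Choose a side $\sigma$ for which $g_{b,\sigma}$ is not listed, and take $q=q_c$ and $Z=Z_b$. The wall vector is then the vector of Lemma 5(1) for $b$. Every wall present has an index $\bar c\ne b$, and it holds because

$$\ell_{\bar c}(w^\sigma)=-d_{\bar c}(q_b)\le-\eta.$$

Every floor present has an index $\bar c\le b$. There are three cases.

- If $\bar c=c$, then (5) holds with equality.
- If $\bar c\neq c$ is a multiple of $2^{h+1}$, then $\bar c<c$ and $\theta(c)-\theta(\bar c)\ge(\Gamma-1)\Gamma^{h+1}$. By (6), the right side of (5) is at most $\theta(c)+\Gamma^h-1\le Z_b$.
- If $\bar c$ is not a multiple of $2^{h+1}$, the right side of (5) is non-positive by (6) and (7).

Finally, $\Phi(w^\sigma)=0>\Phi(w^{1-\sigma})$. So $F(w)=0$ and the solution is feasible.

By the lower bounds, these are the only optimal choices of $(h,\sigma,q,z)$. By Lemma 5, at each of them $F$ is regular and coincides locally with $\langle g_{b,\sigma},\cdot\rangle$. The step therefore appends $g_{b,\sigma}$, and the lemma follows by induction. □

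Let $M$ be the function defined by the final list. If the first block of its argument is $(0,0,v)$, and the second has $\alpha_0=-1$ and all other entries zero, we obtain

$$S_N(v)=\max\big\{0,\ M\big((0,0,v),(-1,0,\dots,0)\big)\big\}.\tag{9}$$

Indeed, the term $0$ accounts for $b=0$, the vectors $g_{b,0}$ account for $b\ge1$, and every $g_{b,1}$ gives the value $-1$. This formula is regular wherever the maximizing $b$ is unique. It is thus a table of order $N$.

### 3.4 The Lower Bound

**Theorem 2** *Fix $r\ge1$. For every $t\ge1$ there is a feasible BPP of degree $r$, with $O(t)$ variables, $O(t^{r+1})$ constraints, and rational coefficients of $O(t)$ bits, on which every run of Algorithm 1 takes at least $2^{2^t}$ iterations. Moreover, let $\rho$ be its optimal value and $\nu_0$ the initial bound. Then $\nu_0<\rho$, and the bound $\nu$ in each of the first $2^{2^t}$ iterations satisfies*

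$$\nu-\nu_0\le2^{-t}(\rho-\nu_0).$$

*Proof* Begin the cascade with the stages of Section 3.1. Then, for $N=2,4,\dots,2^t$, add eight counting stages of order $N$. Each of them uses six tables of order $N/2$ in its formula and two in (4), and it uses each $\lambda_i$ a bounded number of times. So all its calls and tests can be assigned to distinct earlier stages.

By Lemma 7 and (9), the cascade is sound. Its last stage makes $2(2^{2^t}-1)\ge2^{2^t}$ steps.

There are $J=O(t)$ stages, and the programs share $O(t)$ pool variables. Each mode has $O(t^r)$ inequalities. Set $W=2^t(2J+1)$. The numbers $B$, $\Lambda$, $\Omega$, and $W$ have $O(t)$ bits, so (BPP-C) has the stated size.

Theorem 1 gives the number of iterations, together with $\rho=0$ and $-W\le\nu_0\le\nu\le-(1-2^{-t})W$. Hence

$$\frac{\nu-\nu_0}{\rho-\nu_0}=1-\frac{\nu}{\nu_0}\le2^{-t}.\qquad\square$$

Together with Proposition 1, this determines the worst case up to a logarithmic factor in the second exponent.

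**Corollary 1** *Fix $r\geq1$. Let $T(n)$ be the largest number of iterations of Algorithm 1 on a feasible BPP of degree at most $r$ with at most $n$ variables and at most $n^{r+1}$ constraints. Then*

$$\Omega(n)\le\log\log T(n)\le O(n\log n).$$

### 3.5 Comparison with Lift-and-Project Proofs

For $r=1$, Algorithm 1 is the finite algorithm of [1] with the $\ell_1$ normalization (see [6, Theorem 4]). Passing to 0-1 variables scales all coefficients equally, so it does not change which cuts are optimal. Theorem 2 therefore gives 0-1 linear programs of polynomial size on which that algorithm takes doubly exponentially many iterations. No carrier is selected while the cascade runs, so the iteration bound also holds when the carriers are declared continuous.

The cuts themselves allow much shorter proofs. We use a result of Dash [5], in the form given in [2, Theorem 2.1]. For a polytope in the unit cube, a branch-and-bound proof of size $s$ that branches on variables can be converted into a proof of the same inequality by at most $s$ lift-and-project cuts. Applied to complete enumeration, this certifies the optimal value of any of our linear instances with fewer than $2^{n+1}$ cuts. The second exponential is thus caused by the rule that selects the cuts.

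## 4 Conclusion

We showed that the finite termination theorem for DIGS-B* cannot be improved to a singly exponential bound, even for binary linear programs of polynomial size. With vertex solutions and constant multipliers on generated inequalities, the worst case is doubly exponential at every fixed degree, and no tie-breaking rule avoids it.

The instances are artificial, and the proof relies on their variable order and on the $\ell_1$ normalization. It does not cover the semidefinite schemes DIGS-A, DIGS-A$^+$, and DIGS-B of [6]. It remains to decide whether another normalization gives a singly exponential bound under the same index rule, and whether the factor $\log n$ in Corollary 1 is needed.
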